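# Beyond the cube-root contraction: the number of gradient rounds in distributed quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed smoothed quantile regression, a master machine holding $n_1$ of the $n$ observations preconditions the pooled gradient with a local kernel Hessian. For heteroscedastic errors whose conditional density is Lipschitz at the quantile, existing analyses reduce the error by a factor $\delta=(p/n_1)^{1/3}$ per round. We determine how far this can be improved when the coefficient vector is dense, the covariates are sub-exponential, $p$ and $n_1$ are fixed powers of $n$, and the master receives only pooled gradient-type sums, including Hessian–vector products.

The correct factor is $\gamma=\max\{(p/n_1)^{1/2},\,p^{1/6}n_1^{-1/3}\}$, in the following sense. Let $Q^*$ be the limit of $\log(n/n_1)/\log\gamma^{-2}$. The rate $\sqrt{p/n}$ is attainable in at most $Q^*+\log_2(Q^*+2)+2$ rounds with a bounded number of vectors per round. In the worst case it is not attainable in fewer than $Q^*-3/2$ rounds, even with $o(p)$ vectors per round. When $p^2\ge n_1$, $Q^*$ is two thirds of the previous round count. With a single gradient per round, a cycle of four preconditioned steps already achieves an average factor $\sqrt{\delta\gamma}$, up to logarithms.

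**Keywords:** quantile regression, distributed estimator, communication rounds, Schatten norm, lower bound

## 1. Introduction

Large data sets are often held by many machines of which only one, the master, can carry out serious computation. The others are asked for simple sums, and the main cost is the number of times they must be asked. Quantile regression (QR; Koenker and Bassett, 1978) suits such data because it allows heteroscedastic and heavy-tailed errors. We observe $n$ independent copies of $(\mathbf X,Y)$ from the model
$$Y=\mathbf X^\top\beta_0+\varepsilon,\qquad P(\varepsilon\le0\mid\mathbf X)=\tau,\tag{1.1}$$
where $\tau\in(0,1)$ is fixed and $\beta_0\in\mathbb R^p$ is not assumed to be sparse. The master holds $n_1$ observations. Throughout,
$$n_1\asymp n^r,\qquad p\asymp n^c,\qquad 0<c<r<1.\tag{1.2}$$
The goal is the full-sample rate $\sqrt{p/n}$.

Averaging local estimators takes one round but limits the number of machines (Volgushev et al., 2019). The iteration of Chen et al. (2019) removes this limit by transmitting $p\times p$ matrices. The approximate Newton approach of Shamir et al. (2014) and Jordan et al. (2019) transmits only gradients and takes curvature from the master's sample. Chen et al. (2020) developed it for sparse QR with errors independent of the covariates. Wang and Shen (2024) and Chang et al. (2026) give later results for sparse models.

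For the heteroscedastic model (1.1), Jiang and Yu (2021) combined this approach with convolution smoothing (Fernandes et al., 2021; He et al., 2023). Write
$$\sigma=(p/n_1)^{1/2},\qquad\delta=(p/n_1)^{1/3}.$$
Their Theorem 3.2 bounds the error after $q$ rounds by $\sqrt{p/n}+\sigma\delta^q$, up to logarithms. Tan et al. (2022) obtained the same factor $\delta$ without the logarithm, and we know of no better factor for gradient methods under these conditions. The resulting number of rounds is essentially
$$Q_0=\frac{3(1-r)}{2(r-c)}.$$

The cube root looks unavoidable. A kernel Hessian (Powell, 1991) with bandwidth $b$ has bias $b$ and spectral-norm noise $\sigma/\sqrt b$, and these balance at $b=\delta$. Is $\delta$ then the best contraction per round? We show that it is not. Put
$$\gamma=\max\{\sigma,\ p^{1/6}n_1^{-1/3}\},\qquad Q^*=(1-r)\max\Big\{\frac1{r-c},\frac3{2r-c}\Big\},\tag{1.3}$$
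so that $\sigma\gamma^{Q^*}\asymp\sqrt{p/n}$. Under (1.2) and the density and design conditions of Jiang and Yu, we prove the following.

(1) With one pooled gradient per round, the term $\sigma\delta^q$ can be improved by a power of $n$ for every fixed $q\ge1$. Each cycle of four rounds gains $\delta^2\gamma^2$ in place of $\delta^4$, up to logarithms.

(2) With a bounded number of pooled gradients and Hessian–vector products per round, $Q^*+\log_2(Q^*+2)+2$ rounds suffice. Here $Q^*/Q_0=\max\{2/3,\ 2(r-c)/(2r-c)\}<1$.

(3) No protocol based on pooled sums of this type succeeds uniformly in fewer than $Q^*-3/2$ rounds. This allows randomization, exact arithmetic, arbitrary losses and $o(p)$ vectors per round.

Two facts explain the improvement. First, the noise of a kernel Hessian, applied to a fixed vector, is spread over all directions. Second, the Hessian can be estimated so that the error matrix has few large singular values. A noisy but nearly unbiased step can therefore be followed by steps that remove its noise faster than their spectral norm would suggest. The second fact holds for every sub-exponential design. It rests on a splitting of the matrices $\mathbf X_i\mathbf X_i^\top$, given in Proposition 3.1.

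Several tools are borrowed. Telescoping over resolutions is familiar from multilevel methods (Giles, 2008), and eigenvalue truncation from Minsker (2018). Agarwal et al. (2017) use independent Hessian samples inside a Neumann series. The resolvent inequality in the proof of Proposition 3.1 is of the kind used in online regression (Azoury and Warmuth, 2001). The lower bound adapts the Wishart conditioning of Braverman et al. (2020) to an inverse regression model of the type in Cook (2007). Related lower bounds in optimization take the Hessian similarity or condition number as given (Arjevani and Shamir, 2015; Dereziński et al., 2026). Here the issue is how much curvature information a sample can supply.

Section 2 defines the protocols, and Section 3 constructs the Hessian estimator. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses what remains open, and the Appendix contains the proofs.

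**Notation.** We write $\|\cdot\|_2$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_{S_k}$ for the spectral, Frobenius and Schatten-$k$ norms. The norm $\|A\|_{[k]}$ is the average of the $k$ largest singular values. Put $g=\gamma/\delta$ and $\kappa=pg^6$. Then
$$\delta^{1/2}\le g\le1,\qquad \sigma=\delta^{3/2}\le g^3,\qquad\kappa=\max\{1,p^2/n_1\}.\tag{1.4}$$
The number $L$ is either $\log n$, or $n^\epsilon$ for a sufficiently small fixed $\epsilon>0$. We write $A\lessapprox a$ if $P(A\le L^Ca)\to1$, and $A=O_*(a)$ if $A=O_p(\sqrt{p/n}+L^Ca)$. The exponent $C$ may depend on $r$, $c$ and the number of rounds, but never on $\epsilon$. Bounds with an index hold simultaneously for all its values.

## 2. Smoothing quantile regression and gradient protocols

### 2.1. The smoothed gradient and Hessian

Let $K$ be a kernel, $K_h(\cdot)=K(\cdot/h)/h$ and $\tilde K(t)=\int_{-\infty}^tK$. On a set $\mathcal I$ of observations, the smoothed loss has gradient and Hessian
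$$S^{(1)}_{h,\mathcal I}(\beta)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbf X_i\Big\{\tilde K\Big(\frac{\mathbf X_i^\top\beta-Y_i}h\Big)-\tau\Big\},\qquad S^{(2)}_{h,\mathcal I}(\beta)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbf X_i\mathbf X_i^\top K_h(\mathbf X_i^\top\beta-Y_i).$$
Let $H_h(\beta)=ES^{(2)}_{h,\mathcal I}(\beta)$ and $D=E\{f(0|\mathbf X)\mathbf X\mathbf X^\top\}$, where $f(\cdot|\mathbf X)$ is the conditional density of $\varepsilon$. We use three conditions, with fixed positive constants $l_1,\dots,l_4$.

**C1.** $K$ is a bounded symmetric probability density with a finite second moment.

**C2.** Almost surely, $l_1\le f(0|\mathbf X)\le l_2$ and $|f(t|\mathbf X)-f(0|\mathbf X)|\le l_3|t|$ for all $t$.

**C3.** For every unit vector $u$, $E(u^\top\mathbf X)^2\ge1/l_4$ and $P(|u^\top\mathbf X|\ge l_4t)\le2e^{-t}$ for $t\ge0$.

**Remark 2.1.** These follow from conditions C1–C3 of Jiang and Yu (2021). The design distribution is unknown, and its coordinates may be dependent. Let $\mathcal P$ be the class of laws satisfying (1.1), C2 and C3. All upper bounds below are uniform over $\mathcal P$.

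### 2.2. Gradient protocols

Let $M_1$ index the master's sample. A *$(q,B)$-protocol* has $q$ rounds. In each round the master broadcasts at most $B$ vectors and receives at most $B$ sums
$$\sum_{i\notin M_1}\psi_i(Y_i,\mathbf X_i^\top z_1,\dots,\mathbf X_i^\top z_k)\,\mathbf X_i,\tag{2.1}$$
where $z_1,\dots,z_k$ are all the vectors broadcast so far. The vectors, the real functions $\psi_i$ and the final estimator may depend measurably on the master's sample, its private randomness and the replies from earlier rounds.

The sums (2.1) include gradients $S^{(1)}_{h,\mathcal I}(\beta)$ and products $S^{(2)}_{h,\mathcal I}(\beta)z$. For a smooth kernel, the latter are limits of differences of gradients. Started from the master's sample, the algorithms of Jiang and Yu (2021) and Tan et al. (2022) are $(q,1)$-protocols.

Our constructions divide $M_1$ into a bounded number of equal *blocks*, and the remaining data into a bounded number of equal *folds*. A block has size of order $n_1$, and a fold has size of order $n$. A block or fold is *fresh* if it has not been used before.

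## 3. Estimating the Hessian on the master machine

We begin with a deterministic statement.

**Proposition 3.1.** *Suppose that $x_1,\dots,x_N\in\mathbb R^p$ satisfy, for every orthogonal projection $\Pi$,*
$$N^{-2}\sum_{i,l}(x_i^\top\Pi x_l)^2(x_i^\top x_l)^2\le\Gamma\operatorname{rank}\Pi.\tag{3.1}$$
*For every $\lambda>0$ there are symmetric matrices $A_i$ such that $\|N^{-1}\sum_iA_i^2\|\le\Gamma/\lambda$ and*
$$\Big\|N^{-1}\sum_iy_i(x_ix_i^\top-A_i)\Big\|_F^2\le\lambda N^{-1}\sum_iy_i^2\qquad\text{for all }y\in\mathbb R^N.\tag{3.2}$$

Thus replacing $x_ix_i^\top$ by $A_i$ in a weighted average reduces the noise in spectral norm, while the resulting bias is controlled in Frobenius norm.

We apply this separately at each bandwidth. Fix a point $\beta$. For $0\le j\le J$ let $h_j=L^{-j}$, and put $\phi_0=K_{h_0}$ and $\phi_j=K_{h_j}-K_{h_{j-1}}$ for $j\ge1$. The *layers*
$$W_j=E\{\phi_j(\mathbf X^\top\beta-Y)\mathbf X\mathbf X^\top\}$$
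sum to $H_{h_J}(\beta)$. Define
$$v_j=\sigma h_j^{-1/2},\qquad w_j=(h_jv_j)^{1/2},\qquad\text{so that}\quad v_jw_j^2=\delta^3.\tag{3.3}$$

On a block of size $N$, put $\zeta_i=\phi_j(\mathbf X_i^\top\beta-Y_i)$ and construct $\hat W_j$ as follows.

(i) Let $\hat W^{(0)}=N^{-1}\sum_i\zeta_i\mathbf X_i\mathbf X_i^\top$ if $v_j\le h_j$, and $\hat W^{(0)}=0$ otherwise.

(ii) For $k=1,\dots,p$, take $\lambda=v_j\sqrt{\kappa k}/h_j$ and $x_i=\mathbf X_i$. Using the covariates alone, choose symmetric $A_i$ minimizing $V=\|N^{-1}\sum_iA_i^2\|$ subject to (3.2). Obtain $A_i^\flat$ from $A_i$ by setting to zero the eigenvalues of modulus above $\sqrt{VNh_j}$. Let $\hat W^{(k)}=N^{-1}\sum_i\zeta_iA_i^\flat$.

(iii) Let $\hat W_j$ be a symmetric matrix $M$ minimizing
$$\max\Big\{\frac{\|M-\hat W^{(0)}\|}{\min(h_j,v_j)},\ \max_{1\le k\le p}\frac{\|M-\hat W^{(k)}\|_{[k]}}{w_j(\kappa/k)^{1/4}}\Big\}.$$

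Both optimization problems are convex. Finally, set $\tilde D=\sum_{j\le J}\hat W_j$.

**Theorem 3.2.** *Assume (1.2) and C1–C3. Suppose that $1/n\le h_J\le\gamma$, that $\beta$ is independent of the block, and that $\|\beta-\beta_0\|_2\lessapprox h_J$. Then*
$$\|\hat W_j-W_j\|\lessapprox\min(v_j,w_j),\qquad\|\hat W_j-W_j\|_{S_4}\lessapprox p^{1/4}g^{3/2}w_j,\tag{3.4}$$
$$\|\tilde D-D\|\lessapprox\delta,\qquad p^{-1/6}\|\tilde D-D\|_{S_6}\lessapprox\gamma.\tag{3.5}$$

The spectral bound is the familiar one. The second bound in (3.5) says that a typical singular value of the error is smaller by the polynomial factor $g$.

## 4. Distributed estimators

All gradients in this section use the bandwidth $h=(p/n)^{1/4}$. The pilot $\bar\beta$ is the ordinary QR estimator on one block.

### 4.1. One gradient per round

We use $\tilde D^{-1}$ in most rounds. In every fourth round we correct it with an undersmoothed kernel Hessian, which has less bias and more noise.

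**Algorithm 1** (with $L=\log n$).

1. Compute $\tilde D$ at $\bar\beta$ on a fresh block, taking the least $J$ with $h_J\le\gamma$.
2. Set $\beta^0=\bar\beta-\tilde D^{-1}S^{(1)}_{h,\mathcal I}(\bar\beta)$, where $\mathcal I$ is a fresh block.
3. Call round $t$ *special* if $t\equiv2\pmod4$ and $t\le q-3$. In a special round, compute $\check H_t=S^{(2)}_{b,\mathcal I}(\beta^{t-1})$ on a fresh block, with $b=\delta g^2$, and set $P_t=2\tilde D^{-1}-\tilde D^{-1}\check H_t\tilde D^{-1}$. In other rounds set $P_t=\tilde D^{-1}$.
4. For $t=1,\dots,q$, use a fresh fold $\mathcal F$ to update $\beta^t=\beta^{t-1}-P_tS^{(1)}_{h,\mathcal F}(\beta^{t-1})$.

**Theorem 4.1.** *Assume (1.2) and C1–C3. For every fixed $q\ge1$, Algorithm 1 is a $(q,1)$-protocol, and*
$$\|\beta^q-\beta_0\|_2=O_p\Big(\sqrt{p/n}+\sigma\delta^q\,g^{1+2\lfloor(q-1)/4\rfloor}\log^Cn\Big).$$

Over a complete cycle, the average factor per round is $(p/n_1)^{5/12}$ if $p^2\ge n_1$, and $p^{1/4}n_1^{-1/3}$ otherwise.

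### 4.2. A bounded number of vectors per round

With several vectors per round, the layers can be treated separately. We expand a Newton step into products of layer errors, and decide for each product where to insert unbiased local estimates.

**Algorithm 2** (with $L=n^\epsilon$). Start with $\beta=\bar\beta$ and $a=0$, and put $Q=\lfloor Q^*\rfloor+1$. While $a<Q$, run the following stage with $k=\min(a+1,Q-a)$.

1. Take the least $J$ with $h_J\le\gamma^k$. Compute $\hat W_j$ and $\tilde D$ at $\beta$ on a fresh block. On further fresh blocks, indexed by $t=1,\dots,2k$, compute the plain sample versions $\check W_{t,j}$ of $W_j$.

2. On a fresh fold $\mathcal F$, obtain $G=S^{(1)}_{h,\mathcal F}(\beta)$ in one round. Let $\bar W_j$ be the sample version of $W_j$ on $\mathcal F$; this matrix is never transmitted. Define $z_0=\tilde D^{-1}G$ and $T_j=\tilde D^{-1}(\hat W_j-\bar W_j)$.

3. Expand $\sum_{\ell=0}^{2k}(\sum_jT_j)^\ell z_0$ into products $T_{j_\ell}\cdots T_{j_1}z_0$. Keep all products with $\ell\le k$.

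4. For each product with $\ell>k$ and each $s\in\{0,1,2\}$, let $I_s=\{1\le t\le\ell-2:t\equiv s\bmod3\}$ and
$$\Omega_s=g^{3|I_s|}\prod_{t\le\ell,\ t\equiv s}v_{j_t}\prod_{t\le\ell,\ t\not\equiv s}w_{j_t}.\tag{4.1}$$
Choose $s$ minimizing $\Omega_s$. At every position $t\in I_s$, substitute $T_{j_t}=U_t+N_t$, where
$$U_t=\tilde D^{-1}(\hat W_{j_t}-\check W_{t,j_t}),\qquad N_t=\tilde D^{-1}(\check W_{t,j_t}-\bar W_{j_t}).$$
Multiply out, and keep the terms with at most $k$ matrix factors that are not of type $U$.

5. Evaluate the kept terms and call their sum $\hat x$. Replace $\beta$ by $\beta-\hat x$ and $a$ by $a+k$.

The master applies $U_t$ by itself. Applying $T_j$ or $N_t$ to a vector $z$ needs only the reply $\bar W_jz$, which has the form (2.1). All kept terms can therefore be evaluated in parallel in $k$ rounds, and a stage takes $k+1$ rounds.

**Theorem 4.2.** *Assume (1.2) and C1–C3, and let $Q=\lfloor Q^*\rfloor+1$. There are a constant $B=B(r,c)$ and a $(q,B)$-protocol with*
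$$q\le Q+\lceil\log_2(Q+1)\rceil\qquad\text{and}\qquad\|\hat\beta-\beta_0\|_2=O_p(\sqrt{p/n}).$$
*If $Q^*\ge3/2$, Algorithm 2 with a sufficiently small $\epsilon$ is such a protocol. Otherwise, Algorithm 1 with $q=2$ is one.*

Each worker still sends and receives $O(p)$ numbers in total.

## 5. Lower bound

In this section we assume that $l_1$ is sufficiently small and $l_2,l_3,l_4$ are sufficiently large, depending only on $\tau$.

**Theorem 5.1.** *Assume (1.2), and fix $q\ge1$. For every sequence of $(q,B)$-protocols with $qB\le p/5$,*
$$\sup_{P\in\mathcal P}P\Big(\|\hat\beta-\beta_0\|_2\ge\min\Big\{1,\frac p{\sqrt{n_1}}\Big\}\frac{\sigma\gamma^q}{(\log n)^{q+6}}\Big)\longrightarrow1.$$

**Corollary 5.2.** *Assume (1.2). Let $q_{\min}$ be the least $q$ for which some sequence of $(q,B)$-protocols attains $O_p(\sqrt{p/n})$ uniformly over $\mathcal P$. Whether $B$ is required to be $O(1)$ or only $o(p)$,*
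$$Q^*-3/2\le q_{\min}\le Q^*+\log_2(Q^*+2)+2.$$
*If $2c\ge r$, the lower bound improves to $q_{\min}\ge Q^*$.*

**Remark 5.1.** The hard laws have sub-Gaussian covariates and globally Lipschitz conditional densities, so strengthening C2 and C3 in these ways does not help. When $2c\ge r$, the hard laws have Gaussian covariates and errors independent of them. In that range, heteroscedasticity has no effect on the leading term of the round count.

Table 1 evaluates the asymptotic bounds. Theorem 4.1 gives the smaller count when few rounds are needed, and Theorem 4.2 when many are needed.

**Table 1.** Rounds needed for the rate $\sqrt{p/n}$.

| $(r,c)$ | Cube-root count $Q_0$ | Theorem 4.1 | Theorem 4.2 | Lower bound |
|---|---|---|---|---|
| $(0.5,\,0.375)$ | 6 | 5 | 8 | 4 |
| $(0.5,\,0.45)$ | 15 | 13 | 15 | 10 |
| $(0.2,\,0.18)$ | 60 | 49 | 47 | 40 |
| $(0.1,\,0.09)$ | 135 | 109 | 98 | 90 |

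## 6. Discussion

For pooled gradient protocols in the regime (1.2), the cube-root round count can be multiplied by $\max\{2/3,\,2(r-c)/(2r-c)\}$ and by no smaller factor, up to an additive logarithmic term. The gain comes from the growing dimension.

The lower bound concerns sums of the form (2.1). It does not cover workers that solve local problems or send full matrices, nor a master that uses the separate replies of a very large number of workers. The upper bounds concern rates. Sample splitting loses a constant factor, and the constant $B$ in Theorem 4.2 is large, so we make no claim about efficiency or finite-sample performance.

Two questions remain open. For $B=1$, our results place the optimal long-run factor between $\gamma$ and $\sqrt{\delta\gamma}$ but do not identify it. We also do not know whether the logarithmic term in Corollary 5.2 is needed.

## Appendix A. Proof of main results

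The letter $C$ denotes constants. A quantity is *negligible* if it is smaller than every power of $1/n$. By C2 and C3, the eigenvalues of $D$ are bounded above and away from zero. We often use the following fact: if $\xi$ is centred with covariance at most $aI$, then
$$E\|M\xi\|_2^2\le a\|M\|_F^2.\tag{A.1}$$

**Lemma 1.** *Let $\beta=\beta_0+\Delta$ be nonrandom, with $\|\Delta\|_2\le1$. Let $1/n\le h\le1$ and $p\le N=|\mathcal I|\le n$.*

*(a) $\|ES^{(1)}_{h,\mathcal I}(\beta)-D\Delta\|_2\le C(\|\Delta\|_2^2+h^2)$ and $\operatorname{Cov}\{S^{(1)}_{h,\mathcal I}(\beta)\}\preceq CI/N$.*

*(b) $\|H_h(\beta)-D\|\le C(\|\Delta\|_2+h)$ and $\operatorname{Cov}\{S^{(2)}_{h,\mathcal I}(\beta)z\}\preceq C\|z\|_2^2I/(Nh)$ for every $z$.*

*(c) $\|S^{(2)}_{h,\mathcal I}(\beta)-H_h(\beta)\|\lessapprox\sqrt{p/(Nh)}+p/(Nh)$.*

*(d) The pilot satisfies $\|\bar\beta-\beta_0\|_2=O_p(\sigma)$.*

**Proof.** Let $F(\cdot|\mathbf X)$ be the conditional distribution function of $\varepsilon$. The conditional mean of $\tilde K\{(\mathbf X^\top\beta-Y)/h\}$ is $\int K(u)F(\mathbf X^\top\Delta-hu|\mathbf X)\,du$. By C1 and C2, this differs from $\tau+f(0|\mathbf X)\mathbf X^\top\Delta$ by at most $C\{(\mathbf X^\top\Delta)^2+h^2\}$. Similarly,
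$$\big|E\{K_h(\mathbf X^\top\beta-Y)\mid\mathbf X\}-f(0|\mathbf X)\big|\le C(|\mathbf X^\top\Delta|+h).\tag{A.2}$$
Also $K_h^2\le CK_h/h$. Parts (a) and (b) follow because unit linear forms in $\mathbf X$ have bounded moments of each order.

We use the matrix Bernstein inequality (Tropp, 2012). If $Z_i$ are independent centred symmetric $p\times p$ matrices with $\|Z_i\|\le R$ and $\|\sum EZ_i^2\|\le V$, then
$$P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2p\exp\{-t^2/(2V+2Rt/3)\}.\tag{A.3}$$
By C3, the event that $\|\mathbf X\|_2^2>p\log^4n$ or $|\mathbf X^\top\Delta|>\|\Delta\|_2\log^2n$ has negligible probability. By Cauchy–Schwarz, discarding it changes the expectations considered here negligibly. Suppose that a weight $\zeta$ is bounded by $R$ outside this event and that $\|E\zeta^2\mathbf X\mathbf X^\top\|\le V$. Then (A.3) gives, with negligible failure probability,
$$\Big\|N^{-1}\sum\zeta_i\mathbf X_i\mathbf X_i^\top-E\zeta\mathbf X\mathbf X^\top\Big\|\lessapprox\sqrt{Vp/N}+Rp/N.\tag{A.4}$$
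Taking $R$ and $V$ of order $1/h$ proves (c).

For (d), let $\rho_\tau$ be the check loss and $\ell(\Delta)=\rho_\tau(\varepsilon-\mathbf X^\top\Delta)-\rho_\tau(\varepsilon)$. Then
$$E\ell(\Delta)=E\int_0^{\mathbf X^\top\Delta}\{F(t|\mathbf X)-\tau\}\,dt\ge\tfrac12\Delta^\top D\Delta-C\|\Delta\|_2^3.$$
By symmetrization and contraction, the expected supremum over $\|\Delta\|_2\le t$ of the absolute centred block average of $\ell$ is at most $Ct\sigma$. For large $n$, the block average is therefore positive on the sphere of radius $M\sigma$ with probability at least $1-C/M$. Convexity proves (d). $\square$

**Proof of Proposition 3.1.** The symmetric families $(A_i)$ satisfying (3.2) form a nonempty compact convex set. The function $N^{-1}\sum_i\operatorname{tr}(\Xi A_i^2)$ is convex in $(A_i)$ and linear in $\Xi$. Its maximum over $\Xi\succeq0$ with unit trace is $\|N^{-1}\sum_iA_i^2\|$. By the minimax theorem for convex–concave functions on compact convex sets (Sion, 1958), it suffices to treat one $\Xi$ at a time.

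Rotate so that $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_p)$ with $\xi_1\ge\dots\ge\xi_p$. Let $F_a$ be the $N\times p$ matrix with entries $(F_a)_{ib}=x_{ia}x_{ib}/\sqrt N$, and let $G_a=\sum_{a'\le a}F_{a'}F_{a'}^\top$, with $G_0=0$. If $\Pi_a$ projects on the first $a$ coordinates, then $(G_a)_{il}=(x_i^\top\Pi_ax_l)(x_i^\top x_l)/N$. Hence (3.1) gives $\operatorname{tr}G_a^2\le\Gamma a$.

Put $\mu=\lambda/2$ and $R_a=\mu(\mu I+G_a)^{-1}$. Define matrices $B_i^0$ by $(B_i^0)_{ab}=\sqrt N(R_aF_a)_{ib}$.

For $0\prec S\preceq S'$ we have $S'^{-1}(S'-S)S'^{-1}\preceq S^{-1}-S'^{-1}$. Indeed, conjugation by $S'^{1/2}$ reduces this to $I-M\preceq M^{-1}-I$ for $M\succ0$. Apply it with $S=\mu I+G_{a-1}$ and $S'=\mu I+G_a$, and sum over $a$. This gives $\sum_aR_aF_aF_a^\top R_a\preceq\mu I$, which means that
$$\Big\|N^{-1}\sum_iy_iB_i^0\Big\|_F^2\le\mu N^{-1}\sum_iy_i^2.$$
Let $B_i$ be the symmetric matrix with the same upper triangle as $B_i^0$. This at most doubles the left side, so $A_i=x_ix_i^\top-B_i$ satisfies (3.2).

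Let $c_a=\|(I-R_a)F_a\|_F^2$. Since the $\xi_a$ are decreasing,
$$N^{-1}\sum_i\operatorname{tr}(\Xi A_i^2)\le2N^{-1}\sum_i\sum_{a\le b}\xi_a(A_i)_{ab}^2\le2\sum_a\xi_ac_a.$$
Now $(I-R_a)^2\preceq G_a/(4\mu)$ and $\operatorname{tr}(G_aG_{a-1})\ge\operatorname{tr}G_{a-1}^2$. Therefore
$$c_a\le\frac{\operatorname{tr}\{G_a(G_a-G_{a-1})\}}{4\mu}\le\frac{\operatorname{tr}G_a^2-\operatorname{tr}G_{a-1}^2}{4\mu}.$$
Thus $c_1+\dots+c_a\le\Gamma a/(4\mu)$ for every $a$. Summation by parts yields $2\sum_a\xi_ac_a\le\Gamma/(2\mu)=\Gamma/\lambda$. $\square$

**Proof of Theorem 3.2.** Condition on $\beta$. We first verify (3.1) for the block. Let $\hat\Sigma=N^{-1}\sum\mathbf X_i\mathbf X_i^\top$. By C3 and (A.4),
$$\max_i\|\mathbf X_i\|_2^2\lessapprox p,\qquad\max_{i\ne l}(\mathbf X_i^\top\mathbf X_l)^2\lessapprox p,\qquad\|\hat\Sigma\|\lessapprox1.$$
For the middle bound, condition on $\mathbf X_l$. On this event, the terms with $i\neq l$ in (3.1) contribute $\lessapprox p\operatorname{tr}(\Pi\hat\Sigma\Pi\hat\Sigma)\lessapprox p\operatorname{rank}\Pi$. The terms with $i=l$ contribute at most
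$$N^{-1}\max_i\|\mathbf X_i\|_2^6\operatorname{tr}(\Pi\hat\Sigma)\lessapprox(p^3/n_1)\operatorname{rank}\Pi.$$
Hence (3.1) holds for all $\Pi$ with $\Gamma\lessapprox p\kappa$.

Fix $j$ and drop it from the notation. Let $a_i=E(\zeta_i|\mathbf X_i)$. By (A.2),
$$|a_i|\lessapprox h,\qquad E(\zeta_i^2|\mathbf X_i)\lessapprox1/h,\qquad|\zeta_i|\le C/h.$$
Lemma 1(b) gives $\|W\|\lessapprox h$. Together with Lemma 1(c), this shows that $\|\hat W^{(0)}-W\|\lessapprox\min(h,v)$.

For $k\ge1$, write
$$\begin{aligned}\hat W^{(k)}-W={}&N^{-1}\sum(\zeta_i-a_i)A_i^\flat-N^{-1}\sum a_i(A_i-A_i^\flat)\\&-N^{-1}\sum a_i(\mathbf X_i\mathbf X_i^\top-A_i)+\Big(N^{-1}\sum a_i\mathbf X_i\mathbf X_i^\top-W\Big).\end{aligned}$$
Put $t=\sqrt{VNh}$. If $V=0$, the first two terms vanish. Otherwise, apply (A.3) conditionally on the covariates. The first term has spectral norm $\lessapprox\sqrt{V/(Nh)}+t/(Nh)=2\sqrt{V/(Nh)}$. Since $\pm(A_i-A_i^\flat)\preceq A_i^2/t$, the second has spectral norm $\lessapprox hV/t\le\sqrt{V/(Nh)}$. By Proposition 3.1,
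$$\sqrt{V/(Nh)}\lessapprox v\sqrt{\kappa/\lambda}=w(\kappa/k)^{1/4}.$$

By (3.2), the third term has Frobenius norm $\lessapprox h\sqrt\lambda$. Its $[k]$-norm is therefore $\lessapprox h\sqrt{\lambda/k}=w(\kappa/k)^{1/4}$. By (A.4) and (1.4), the fourth has spectral norm $\lessapprox h\sigma\le w(\kappa/p)^{1/4}$.

These bounds hold simultaneously in $j$ and $k$. The criterion in step (iii) is thus $\lessapprox1$ at $M=W$, and so also at its minimizer. The triangle inequality gives
$$\|\hat W-W\|\lessapprox\min(h,v)\le\min(v,w),\qquad\|\hat W-W\|_{[k]}\lessapprox w(\kappa/k)^{1/4}.$$
The $k$th singular value is at most the $[k]$-norm. Summing fourth powers over $k$ proves (3.4).

By (3.3), $\min(v_j,w_j)\le\delta$. Moreover,
$$\|\hat W_j-W_j\|_{S_6}^6\le\|\hat W_j-W_j\|^2\|\hat W_j-W_j\|_{S_4}^4\lessapprox\kappa v_j^2w_j^4=p\gamma^6.$$
There are $\lessapprox1$ layers, and $\|H_{h_J}(\beta)-D\|\lessapprox h_J\le\gamma$. This proves (3.5). $\square$

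**Proof of Theorem 4.1.** Let $\Delta_t=\beta^t-\beta_0$, $R=I-\tilde D^{-1}D$ and $R_t=I-P_tD$. By Lemma 1(d) and Theorem 3.2, $\|\tilde D^{-1}\|\le C$ with probability tending to one. Hölder's inequality for Schatten norms then gives
$$\|R\|\lessapprox\delta,\qquad\|R\|_F\le p^{1/3}\|R\|_{S_6}\lessapprox\sqrt p\,\gamma,\qquad\|R^3\|_F\le\|R\|_{S_6}^3\lessapprox\sqrt p\,\gamma^3.\tag{A.5}$$

In an ordinary round $R_t=R$. In a special round,
$$R_t=R^2+\tilde D^{-1}(\check H_t-D)\tilde D^{-1}D.\tag{A.6}$$
Since $\sigma/\sqrt b=\delta/g\le\delta^{1/2}$, Lemma 1 gives $\|R_t\|\lessapprox\delta^{1/2}$ whenever $\|\Delta_{t-1}\|_2\lessapprox\sigma$. This last bound will hold inductively. In both kinds of round $\|P_t\|$ is bounded, so Lemma 1(a) gives
$$\Delta_t=R_t\Delta_{t-1}+e_t,\qquad\|e_t\|_2=O_p\big(\|\Delta_{t-1}\|_2^2+\sqrt{p/n}\big).\tag{A.7}$$

*The first round.* By Lemma 1(a),
$$\Delta_0=R(\bar\beta-\beta_0)-\tilde D^{-1}\xi+O_p(\sigma^2+\sqrt{p/n}),$$
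where, given $\bar\beta$ and $\tilde D$, the vector $\xi$ is centred with covariance at most $CI/n_1$. Thus $\|\Delta_0\|_2\lessapprox\sigma$. By (A.1) and (A.5), $\|R\tilde D^{-1}\xi\|_2\lessapprox\sigma\gamma$. As $\delta^2\le\sigma\le\gamma$, (A.7) yields $\|\Delta_1\|_2=O_*(\sigma\gamma)$.

*A cycle of four rounds.* Let $t$ be special, and suppose that $\|\Delta_{t-1}\|_2=O_*(a)$ with $a\le\sigma\gamma$. Then
$$\Delta_{t+3}=R^3R_t\Delta_{t-1}+\sum_{i=0}^3R^{3-i}e_{t+i}.$$
By (A.7), $\|\Delta_{t+i}\|_2=O_*(\delta^{i+1/2}a)$ for $i=0,1,2$. The sum is consequently $O_*(\delta^3a^2)$.

For the first term, insert (A.6) and split $\check H_t-D$ into its conditional bias and its centred part. Lemma 1(b), (A.1) and (A.5) give
$$\|R^3R_t\Delta_{t-1}\|_2\lessapprox\Big\{\delta^5+\delta^3(b+\|\Delta_{t-1}\|_2)+\gamma^3\sigma/\sqrt b\Big\}\|\Delta_{t-1}\|_2.$$
Here $\delta^3b=\gamma^3\sigma/\sqrt b=\delta^4g^2$. Both $\delta^5$ and $\delta^3a$ are at most this quantity. Hence $\|\Delta_{t+3}\|_2=O_*(\delta^4g^2a)$.

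There are $\lfloor(q-1)/4\rfloor$ cycles. By (A.7), each remaining round contributes a factor $\delta$. $\square$

**Proof of Theorem 4.2.** By (1.4), $\delta^2g\le\delta^{1/4}\gamma^{3/2}$. Theorem 4.1 with $q=2$ therefore settles the case $Q^*<3/2$.

Let $Q^*\ge3/2$. We show that a stage starting with $\|\Delta\|_2\lessapprox\sigma\gamma^a$, where $\Delta=\beta-\beta_0$, ends with error $O_*(\sigma\gamma^{a+k})$. The choice of $k$ gives
$$k\le a+1,\qquad k\le(Q+1)/2\le4Q^*/3,\qquad a\le Q^*.$$
Thus $\|\Delta\|_2\lessapprox\gamma^k\lessapprox h_J$, and $h_J\ge1/n$ for small $\epsilon$. Theorem 3.2 applies. Lemma 1(a) also gives $\|z_0\|_2\lessapprox\sigma\gamma^a$.

*Step 1: the matrices $T_j$.* We have $\sqrt{p/(nh_j)}\asymp v_j\gamma^{Q^*}$. Also $\gamma^{Q^*}\le\sigma\le g^3$, and $\gamma^{Q^*}\le\gamma^{3k/4}\lessapprox h_j^{3/4}$. Since $v_jh_j^{3/4}=\sigma^{1/2}w_j\le g^{3/2}w_j$, Lemma 1(c) yields
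$$\|\bar W_j-W_j\|\lessapprox\min(g^3v_j,\ g^{3/2}w_j).\tag{A.8}$$
Together with (3.4), this gives
$$\|T_j\|\lessapprox\min(v_j,w_j)\le\delta,\qquad\|T_j\|_{S_4}\lessapprox p^{1/4}g^{3/2}w_j.\tag{A.9}$$

Let $\bar H=\sum_j\bar W_j=S^{(2)}_{h_J,\mathcal F}(\beta)$ and $T=\sum_jT_j$. Then $\bar H=\tilde D(I-T)$, so $\bar H^{-1}G=\sum_{\ell\ge0}T^\ell z_0$. The terms with $\ell>2k$ contribute $\lessapprox\delta^{2k+1}\|z_0\|_2\le\gamma^k\|z_0\|_2$.

*Step 2: the discarded terms.* Condition on everything except the blocks defining $\check W_{t,j}$, and work on the event where (A.8) and (A.9) hold. Fix a product with $k<\ell\le2k$. By (3.3) and (4.1),
$$\Omega_0\Omega_1\Omega_2=g^{3(\ell-2)}\prod_{t=1}^\ell v_{j_t}w_{j_t}^2=g^{3(\ell-2)}\delta^{3\ell}.$$
Whatever layers occur in the product, the chosen $s$ therefore satisfies
$$\Omega_s\le\gamma^\ell g^{-2}.\tag{A.10}$$

For $t\in I_s$, the next two factors have not been substituted. Let $M=T_{j_{t+2}}T_{j_{t+1}}$. By (A.9) and Hölder's inequality,
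$$\|M\|\lessapprox w_{j_{t+1}}w_{j_{t+2}},\qquad\|M\|_F\lessapprox\sqrt p\,g^3w_{j_{t+1}}w_{j_{t+2}}.$$
Split $N_t=\tilde D^{-1}(\check W_{t,j_t}-W_{j_t})+\tilde D^{-1}(W_{j_t}-\bar W_{j_t})$. Apply Lemma 1(b) and (A.1) to the first part, and (A.8) to the second. For every fixed $z$,
$$(E\|MN_tz\|_2^2)^{1/2}\le L^Cg^3v_{j_t}w_{j_{t+1}}w_{j_{t+2}}\|z\|_2.\tag{A.11}$$
Since $U_t=T_{j_t}-N_t$, the same bound without the factor $g^3$ holds for $MU_tz$.

Different positions use independent blocks, so these bounds can be applied successively from right to left. For factors outside the triples, use (A.9), with $v_{j_t}$ if $t\equiv s$ and $w_{j_t}$ otherwise. A term with $u$ factors of type $U$ then has root mean square at most $L^C\Omega_sg^{-3u}\|z_0\|_2$.

If the term is discarded, then $\ell-u\ge k+1$. By (A.10) and $g^2\ge\delta$,
$$\Omega_sg^{-3u}\le\gamma^{\ell-u}(\delta/g^2)^ug^{-2}\le\gamma^{k+1}g^{-2}\le\gamma^k.$$
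There are at most $(2k+1)\{2(J+1)\}^{2k}$ terms, and $J\le1/\epsilon$. By Markov's inequality,
$$\|\hat x-\bar H^{-1}G\|_2\lessapprox\sigma\gamma^{a+k}.$$
The same count shows that $B$ is bounded.

*Step 3: the Newton error.* We have
$$\Delta-\bar H^{-1}G=\bar H^{-1}\{(\bar H-D)\Delta-(G-D\Delta)\}.$$
By Lemma 1, $\|\bar H-D\|\lessapprox h_J+\sqrt{p/(nh_J)}$ and $\|G-D\Delta\|_2=O_p(\|\Delta\|_2^2+\sqrt{p/n})$. Also
$$\sqrt{p/(nh_J)}\,\|\Delta\|_2\lessapprox h_J^{1/2}\sqrt{p/n},$$
and $L^Ch_J^{1/2}\to0$ for small $\epsilon$. The Newton error is therefore $O_*(\sigma\gamma^{a+k})$, which proves the claim for one stage.

After every stage but the last, $a\le Q^*$, so the term $\sqrt{p/n}$ is absorbed and the induction continues. After $i$ stages, $a=\min(2^i-1,Q)$. There are thus $\lceil\log_2(Q+1)\rceil$ stages and $Q+\lceil\log_2(Q+1)\rceil$ rounds. Finally, $Q>Q^*$ and $C$ does not depend on $\epsilon$. For small $\epsilon$ we get $L^C\sigma\gamma^Q=o(\sqrt{p/n})$. $\square$

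For the lower bound we use the following game. Let $\nu$ be an integer with $\nu/p\to\infty$. Draw $S^{-1}$ from the Wishart law $\mathcal W_p(\nu,I/\nu)$. Given $S$, let $\mathbf Z$ be an $n\times p$ matrix with independent $N(0,S)$ rows. A player makes adaptive queries of two kinds:

- a *column query* $v\in\mathbb R^p$ returns $Sv$ and $\mathbf Zv$;
- a *row query* $u\in\mathbb R^n$ returns $\mathbf Z^\top u$.

By the standard bound on the extreme singular values of a Gaussian matrix, with probability tending to one,
$$\|S-I\|\le C\sqrt{p/\nu}.\tag{A.12}$$

**Lemma 2.** *Fix $\mu\in\mathbb R^p$, and let $x=S^{-1}\mu$. A player stops after at most $p/5$ column queries, spanning $V$, and at most $3\nu$ row queries. The player then chooses a subspace $V'$ of dimension at most $p/5$. For an absolute constant $c_0>0$, with probability tending to one uniformly over strategies,*
$$\operatorname{dist}(x,V')\ge c_0\sqrt{p/\nu}\,\operatorname{dist}(x,V).$$

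**Proof.** We may assume that the queries of each kind are orthonormal. Suppose there are $k$ column queries and $l$ row queries $u_1,\dots,u_l$. The joint density of $(S,\mathbf Z)$ is proportional to
$$(\det S)^{-(\nu+n+p+1)/2}\exp\{-\tfrac12\operatorname{tr}S^{-1}(\nu I+\mathbf Z^\top\mathbf Z)\}.$$
Given the past, each answer is a fixed linear function of $(S,\mathbf Z)$. By induction, the posterior is the normalized restriction of this density to the affine set determined by the answers.

Rotate so that the queries are the first coordinate vectors. Then $S_{11}$ and $S_{21}$ are known, as are the first $k$ columns and first $l$ rows of $\mathbf Z$. Put
$$S_*=S_{22}-S_{21}S_{11}^{-1}S_{12},\qquad A=\begin{pmatrix}-S_{11}^{-1}S_{12}\\I\end{pmatrix},\qquad\Psi=\nu I+\sum_{a\le l}\mathbf Z^\top u_au_a^\top\mathbf Z.$$
The matrix $A$ is known and has range $(SV)^\perp$. Moreover,
$$S^{-1}=\operatorname{diag}(S_{11}^{-1},0)+AS_*^{-1}A^\top,\qquad A^\top SA=S_*,\qquad\det S=\det S_{11}\det S_*.$$
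Integrating out each of the remaining $n-l$ rows gives a factor proportional to $(\det S_*)^{1/2}$. The posterior density of $S_*$ is thus proportional to
$$(\det S_*)^{-(\nu+l+p+1)/2}\exp\{-\tfrac12\operatorname{tr}S_*^{-1}A^\top\Psi A\}.$$
That is, $S_*^{-1}\sim\mathcal W_{p-k}(\nu+l+k,(A^\top\Psi A)^{-1})$.

Under the posterior we can therefore represent
$$x=x_V+\sum_{i\le\nu+l+k}\xi_i(\xi_i^\top\mu),$$
where $x_V\in V$ is known, the $\xi_i$ are independent $N(0,\Theta)$, and $\Theta=A(A^\top\Psi A)^{-1}A^\top$. The $p-k$ nonzero eigenvalues of $\Theta$ are at least $1/\Lambda_*$, where
$$\Lambda_*=\max\{y^\top\Psi y:\|y\|_2=1,\ y\perp SV\}.$$

Let $\mathcal E=\sum_i(\xi_i^\top\mu)^2=(x-x_V)^\top S(x-x_V)$. On (A.12), $\mathcal E\ge\frac12\operatorname{dist}^2(x,V)$.

Given the scalars $\xi_i^\top\mu$, the vector $x$ is Gaussian with covariance $\mathcal E\Theta'$, where $\Theta-\Theta'$ has rank at most one. By interlacing, the compression of $\Theta'$ to $V'^\perp$ has at least $3p/5-1\ge p/2$ eigenvalues of size at least $1/\Lambda_*$. A noncentral chi-square variable stochastically dominates a central one. Hence, with probability tending to one,
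$$\operatorname{dist}^2(x,V')\ge\mathcal Ep/(4\Lambda_*).$$

It remains to show that $\Lambda_*\le C\nu$ with probability tending to one. Condition on $S$, and write $\mathbf Z=\mathbf GS^{1/2}$ with $\mathbf G$ standard Gaussian. Let $V_a$ be the span of the column queries preceding $u_a$, and let $\Pi_a$ project on $(S^{1/2}V_a)^\perp$. Given the past, $y_a=\Pi_a\mathbf G^\top u_a$ is $N(0,\Pi_a)$.

If $y\perp SV$, then $y^\top\mathbf Z^\top u_a=(S^{1/2}y)^\top y_a$. Thus $\Lambda_*\le\nu+\|S\|\,\|\sum_ay_ay_a^\top\|$. For a fixed unit vector $e$, successive conditioning gives
$$E\exp\Big\{\tfrac14\sum_a(e^\top y_a)^2\Big\}\le2^{3\nu/2}.$$
A union bound over a $1/4$-net with at most $9^p$ points gives $\|\sum_ay_ay_a^\top\|\le C\nu$ with probability tending to one. $\square$

**Proof of Theorem 5.1.** We hide $S$ among the observations whose response is close to the conditional quantile.

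*Step 1: the model.* Fix a bounded Lipschitz density $f_0$ that is constant and positive on $[-1,1]$ and has $\tau$-quantile zero.

- If $2c<r$, let $d=(p^2/n_1)^{1/3}\log^2n$ and $\mathcal J=[-\tau d,(1-\tau)d]$.
- If $2c\ge r$, let $d=1$ and $\mathcal J=\mathbb R$.

In both cases put $s=d/\log n$ and $\nu=\lceil n_1d\rceil$, and fix $\mu$ with $\|\mu\|_2=s/\log^2n$. Then $\nu/p\to\infty$.

Given $S$, take independent $\xi\sim f_0$, $\eta\sim N(0,1)$, $Z\sim N(0,S)$ and $Z'\sim N(0,I)$. Let $\mathbb Q_S$ be the law of
$$Y=\xi+s\eta,\qquad\mathbf X=\begin{cases}\mu\eta+Z,&\xi\in\mathcal J,\\Z',&\xi\notin\mathcal J.\end{cases}$$
Given $\xi\in\mathcal J$ and $\mathbf X=x$, the variable $\eta$ is independent of $\xi$ and has law $N(\theta^\top x,\omega^2)$, where
$$\omega^2=(1+\mu^\top S^{-1}\mu)^{-1},\qquad\theta=\omega^2S^{-1}\mu.$$
Define $\beta_S=s\theta$ and $\varepsilon=Y-\mathbf X^\top\beta_S$.

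*Step 2: a nearby law in $\mathcal P$.* Suppose that (A.12) holds. The design is a mixture of at most two centred Gaussian laws, with covariance eigenvalues in $[1/2,2]$. It therefore satisfies C3.

Let $\varphi_{\rm in}$ be the $N(0,s^2\omega^2)$ density. If $2c\ge r$, the conditional density of $\varepsilon$ is $f_0*\varphi_{\rm in}$ for every $x$, and we call every $x$ *good*.

If $2c<r$, let $\Lambda(x)$ be the density ratio of $N(0,S+\mu\mu^\top)$ to $N(0,I)$. Call $x$ good if $|\Lambda(x)-1|\le s$ and $|\theta^\top x|\le s$. By (A.12) and the choice of $d$,
$$\|S+\mu\mu^\top-I\|_F\le Cp/\sqrt\nu+\|\mu\|_2^2\le Cs/\log^2n.$$
Under either Gaussian component, $\log\Lambda(\mathbf X)$ is a Gaussian quadratic polynomial whose mean and standard deviation are $O(s/\log^2n)$. Such polynomials have exponential tails on the scale of their standard deviation. The variable $\theta^\top\mathbf X$ is centred Gaussian with standard deviation $O(s/\log^2n)$. Hence $\mathbf X$ is good except with negligible probability.

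Let $\pi=P(\xi\in\mathcal J)$, and let $\varphi_{\rm out}$ be the $N(-s\theta^\top x,s^2)$ density. By Bayes' formula,
$$f(\cdot|x)=\frac{f_0*\varphi_{\rm out}+(f_01_{\mathcal J})*\{\Lambda(x)\varphi_{\rm in}-\varphi_{\rm out}\}}{1+\pi\{\Lambda(x)-1\}}.$$
For good $x$, each of $|\Lambda(x)-1|$, $|\omega-1|$ and $|\theta^\top x|$ is at most $s$. Rescaling by $s$ shows that $\Lambda(x)\varphi_{\rm in}-\varphi_{\rm out}$ has $L^1$-norm $O(s)$, and that its derivative has $L^1$-norm $O(1)$. In both cases, then, $f(\cdot|x)$ is uniformly Lipschitz for good $x$, and $f(0|x)=f_0(0)+o(1)$.

We next check the quantile. On $|t|\le d\min(\tau,1-\tau)$, the distribution function of $\xi$ given $\xi\in\mathcal J$ is affine and equals $\tau$ at zero. Adding a centred normal variable with standard deviation at most $s=d/\log n$ changes its value at zero negligibly. When $2c<r$, the distribution function given $\xi\notin\mathcal J$ equals $\tau$ throughout this interval. Adding a normal variable with standard deviation $s$ and mean of modulus at most $s^2$ again has a negligible effect. Thus $P(\varepsilon\le0|\mathbf X=x)-\tau$ is negligible, uniformly over good $x$.

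For good $x$, restore exact equality by mixing in, with negligible weight, a fixed bounded Lipschitz density supported on the appropriate side of zero. For other $x$, replace the conditional density by $f_0$. This gives a law $P_S\in\mathcal P$ with coefficient $\beta_S$, at total variation distance $o(1/n)$ from $\mathbb Q_S$. It is therefore enough to prove the bound for data from $\mathbb Q_S$ under the Wishart prior.

*Step 3: simulating the protocol.* Reveal to the player all $\xi_i$, $\eta_i$, $Z_i'$ and the master's private randomness. These are independent of $(S,\mathbf Z)$, where $\mathbf Z$ has rows $Z_i$.

The player obtains the master's sample by one row query for each $i\in M_1$ with $\xi_i\in\mathcal J$. Since $P(\xi\in\mathcal J)\le d$, there are at most $2\nu$ such indices with probability tending to one.

For each broadcast vector $z$, the player makes the column query $z$, and so learns every $\mathbf X_i^\top z$. All the values $\psi_i$ in (2.1) are then known. The reply is a known vector plus $\mathbf Z^\top u$, where $u_i=\psi_i1\{i\notin M_1,\ \xi_i\in\mathcal J\}$. It costs one row query. The whole protocol thus uses at most $p/5$ column queries and $3\nu$ row queries.

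*Step 4: conclusion.* Let $V_0=\{0\}$, let $V_t$ be the span of the vectors broadcast in the first $t$ rounds, and let $V_{q+1}=\operatorname{span}(\hat\beta)$. For $0\le t\le q$, the space $V_{t+1}$ is determined at the end of round $t$. Apply Lemma 2 at each of these $q+1$ moments. With probability tending to one,
$$\|\hat\beta-\beta_S\|_2\ge s\omega^2\operatorname{dist}(S^{-1}\mu,V_{q+1})\ge\tfrac14s\|\mu\|_2\big(c_0\sqrt{p/\nu}\big)^{q+1}.$$

Let $d_0=\min\{1,(p^2/n_1)^{1/3}\}$, so that $\gamma=\sigma d_0^{-1/2}$. Then
$$s\|\mu\|_2\gtrsim d_0^2/\log^4n,\qquad\sqrt{p/\nu}\gtrsim\gamma/\log n,\qquad d_0^2\gamma=\min\{1,p/\sqrt{n_1}\}\,\sigma.$$
One further logarithm absorbs the constants. The supremum over $\mathcal P$ is at least the average over those $S$ that satisfy (A.12), which proves the theorem. $\square$

**Proof of Corollary 5.2.** The upper bound follows from Theorem 4.2. For the lower bound, note that $\min\{1,p/\sqrt{n_1}\}\ge\gamma^{3/2}$. If $q<Q^*-3/2$, the bound in Theorem 5.1 therefore exceeds $\sigma\gamma^{Q^*}\asymp\sqrt{p/n}$ by a power of $n$. If $2c\ge r$, the minimum is of order one, and the same argument applies to every $q<Q^*$. $\square$

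## References

Agarwal, N., Bullins, B., Hazan, E., 2017. Second-order stochastic optimization for machine learning in linear time. Journal of Machine Learning Research 18.

Arjevani, Y., Shamir, O., 2015. Communication complexity of distributed convex learning and optimization. Advances in Neural Information Processing Systems 28.

Azoury, K., Warmuth, M., 2001. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning 43, 211–246.

Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B., 2020. The gradient complexity of linear regression. Conference on Learning Theory. arXiv:1911.02212.

Chang, J., Jiang, Y., Yang, L., Zhou, W.-X., 2026. Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.

Chen, X., Liu, W., Mao, X., Yang, Z., 2020. Distributed high-dimensional regression under a quantile loss function. Journal of Machine Learning Research 21.

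Chen, X., Liu, W., Zhang, Y., 2019. Quantile regression under memory constraint. The Annals of Statistics 47, 3244–3273.

Cook, R. D., 2007. Fisher lecture: dimension reduction in regression. Statistical Science 22, 1–26.

Dereziński, M., Epperly, E. N., Meyer, R. A., 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Fernandes, M., Guerre, E., Horta, E., 2021. Smoothing quantile regressions. Journal of Business & Economic Statistics 39, 338–357.

Giles, M. B., 2008. Multilevel Monte Carlo path simulation. Operations Research 56, 607–617.

He, X., Pan, X., Tan, K. M., Zhou, W.-X., 2023. Smoothed quantile regression with large-scale inference. Journal of Econometrics 232, 367–388.

Jiang, R., Yu, K., 2021. Smoothing quantile regression for a distributed system. Neurocomputing 466, 311–326.

Jordan, M. I., Lee, J. D., Yang, Y., 2019. Communication-efficient distributed statistical inference. Journal of the American Statistical Association 114, 668–681.

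Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Minsker, S., 2018. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. The Annals of Statistics 46, 2871–2903.

Powell, J. L., 1991. Estimation of monotonic regression models under quantile restrictions. In: Nonparametric and Semiparametric Methods in Econometrics and Statistics. Cambridge University Press.

Shamir, O., Srebro, N., Zhang, T., 2014. Communication-efficient distributed optimization using an approximate Newton-type method. International Conference on Machine Learning.

Sion, M., 1958. On general minimax theorems. Pacific Journal of Mathematics 8, 171–176.

Tan, K. M., Battey, H., Zhou, W.-X., 2022. Communication-constrained distributed quantile regression with optimal statistical guarantees. Journal of Machine Learning Research 23.

Tropp, J. A., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 389–434.

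Volgushev, S., Chao, S.-K., Cheng, G., 2019. Distributed inference for quantile regression processes. The Annals of Statistics 47, 1634–1662.

Wang, C., Shen, Z., 2024. Distributed high-dimensional quantile regression: estimation efficiency and support recovery. arXiv:2405.07552.
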